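\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Exact Max-log-map Detection on Binary ISI Channels with Infinite Memory: Bounded Expected Survivor Lists when $\sum k|g_k|<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a binary intersymbol interference (ISI) channel of memory $\ell$, the Viterbi and max-log-map (MLM) detectors keep $2^\ell$ survivors. When the impulse response is infinite, the usual remedy is truncation, which gives up exactness. We show that no truncation is needed if the noise is Gaussian and the channel autocorrelation satisfies $\sum_{k\ge1}k|g_k|<\infty$. A pruning rule that never discards the maximum-likelihood (ML) path then keeps a number of survivors whose moments are all bounded, independently of the frame length $n$. For independent equiprobable inputs, the bounds are also independent of the signal-to-noise ratio. Spectral nulls, and even stopbands, are allowed. It follows that the exact ML sequence and all $n$ untruncated MLM reliabilities can be computed in $O(n\log^2 n)$ expected arithmetic operations.

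The condition is sharp for channels with summable autocorrelation and no spectral null. If it fails for such a channel, then every exact detector that forms its list causally has unbounded expected list size, at every noise level.
\end{abstract}

\section{Introduction}

Optimal detection on the intersymbol interference (ISI) channel rests on the trellis. With binary inputs and memory $\ell$, the Viterbi algorithm finds the maximum-likelihood (ML) sequence using $2^\ell$ survivors~\cite{Forney,Ung}. The \emph{max-log-map} (MLM) detector obtains symbol reliabilities from the same trellis~\cite{Equiv}. Lim and Kav\v{c}i\'c~\cite{LK} found the joint distribution of these reliabilities for a finite impulse response and a detector truncated to a window. They closed by asking about \emph{infinite impulse response} (IIR) filters. For IIR channels a more basic question comes first. There is in general no finite trellis, so can the untruncated detector be run at all?

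The question covers common models, such as the Lorentzian recording channel and faster-than-Nyquist signaling with band-limited pulses. The standard receivers shorten the memory or merge states, and are not exact~\cite{DH,EQ,FTN}. Exact trellis detection extends to Markov noise, where the memory is still finite~\cite{KM}. Sphere decoding is exact, but in the settings analyzed in~\cite{JO} its expected complexity is exponential at fixed signal-to-noise ratio (SNR). Optimality tests reduce the average cost of exact detection on a finite trellis~\cite{VHM,Odling}, and Luo~\cite{Luo} proved that local tests bring it down to one state per symbol as the SNR tends to infinity.

In this paper we show that the list of survivors can stay short although the trellis is infinite. Let $g_k$ be the channel autocorrelation, and assume Gaussian noise and
\begin{equation}\label{eq:cond}
\sum_{k\ge1}k|g_k|<\infty .
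\end{equation}
We prove that an exact detector keeps a number of survivors whose moments are bounded uniformly in the frame length. For independent equiprobable inputs, the bound on each moment depends on the channel alone, as $2^\ell$ does, and holds at \emph{every} SNR. The detector gives both i) the ML sequence and ii) all untruncated MLM reliabilities in nearly linear expected time. For channels with summable autocorrelation and no spectral null, we also prove that \eqref{eq:cond} is \emph{necessary} for an exact causal detector to have bounded expected list size.

Pruning by dominance is an old idea; see the knapsack algorithm of~\cite{NU} and dead-end elimination~\cite{DEE}. Beier and V\"ocking~\cite{BV} showed that random coefficients leave polynomially many undominated knapsack solutions on average, and higher moments of such counts are studied in~\cite{BR}. Those bounds grow with the number of variables and use independent perturbations. Here we need a constant, and the noise is strongly dependent. Indeed, under a stopband each matched filter noise sample is determined by the others. Condition \eqref{eq:cond} itself is familiar from Ruelle's theorem on the absence of phase transitions in one dimension~\cite{Ruelle}.

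\textbf{Notation}: Sequences are indexed by the integers, and finite words are extended by zeros. For an interval $I$, the sequence $e_I$ equals $e$ on $I$ and vanishes elsewhere. The componentwise product is written $u\circ v$. The letters $C$ and $c$ denote positive constants that may change from line to line, and that never depend on the frame length $n$ or the time $t$.

\section{The Untruncated MLM Algorithm}

Let $A_1,\dots,A_n\in\{-1,1\}$ be sent over a real linear channel with white Gaussian noise of variance $\sigma^2>0$, independent of the input. For an impulse response $h$, the autocorrelation is $g_k=\sum_jh_jh_{j+k}$. We only use the following properties, so continuous-time pulses are covered too. The sequence $g$ is real and even, $g_0>0$, and
\[
\Gamma=\sum_{k\in\mathbb Z}|g_k|<\infty,\qquad S(\omega)=\sum_{k\in\mathbb Z}g_ke^{\mathrm ik\omega}\in[0,\Gamma].
\]
Let $G$ be the matrix $[g_{s-u}]$, and put $Q(e)=e^TGe$. Every finite principal submatrix of $G$ is positive definite, because $S$ is positive on an interval. The matched filter outputs are
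\begin{equation}\label{eq:chan}
Y=GA+\sigma\xi ,
\end{equation}
where $\xi$ is zero-mean Gaussian with covariance $G$. Following~\cite{Ung}, the metric of a word $a\in\{-1,1\}^t$ is $M_t(a)=a^TY-Q(a)/2$. Appending a symbol $b$ to a word $a$ of length $t-1$ gives
\begin{equation}\label{eq:rec}
M_t(a,b)=M_{t-1}(a)+b\,\big(Y_t-(Ga)_t\big)-g_0/2 .
\end{equation}
The ML sequence maximizes $M_n$. The untruncated MLM reliability is
\begin{equation}\label{eq:rel}
R_t=\frac1{\sigma^2}\Big|\max_{a:\,a_t=1}M_n(a)-\max_{a:\,a_t=-1}M_n(a)\Big| .
\end{equation}

Fix a summable sequence $\gamma_k\ge|g_k|$, $k\geq1$. The default choice is $\gamma_k=|g_k|$. Define
\[
\tau_k=\sum_{j>k}\gamma_j,\qquad T=\sum_{k\ge0}\tau_k=\sum_{k\ge1}k\gamma_k .
\]
Thus $\tau_{t-s}$ bounds the interference at position $s$ from all symbols after time $t$. With the default choice, \eqref{eq:cond} says that $T<\infty$.

\begin{defn}
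For $a,a'\in\{-1,1\}^t$, we say that $a'$ \textbf{dominates} $a$ if
\[
M_t(a')-M_t(a)>D_t(a,a'),\qquad\text{where}\quad D_t(a,a')=\sum_{s=1}^t\tau_{t-s}|a'_s-a_s| .
\]
The undominated words are the \textbf{survivors}. Their set is $\cS_t$, and $N_t=|\cS_t|$.
\end{defn}

\noindent\textbf{Procedure 1.} Let $\cS_0$ consist of the empty word. For $t=1,\dots,n$:
\begin{enumerate}
\item Extend each word of $\cS_{t-1}$ by both symbols, and update the metrics by \eqref{eq:rec}.
\item Discard each candidate that is dominated by another candidate.
\end{enumerate}

Running Procedure 1 backwards in time gives sets $\cS'_t$ of words on the positions $t,\dots,n$.

\begin{pro}\label{pro:exact}
Step $t$ of Procedure 1 produces exactly $\cS_t$, and $\cS_t$ contains the first $t$ symbols of every ML sequence. Both maxima in \eqref{eq:rel} are attained in $\cS_{t-1}\times\{-1,1\}\times\cS'_{t+1}$.
\end{pro}
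\begin{proof}
Let $a'$ dominate $a$ at time $t-1$. By \eqref{eq:rec}, for either symbol $b$,
\[
M_t(a',b)-M_t(a,b)>\sum_{s<t}(\tau_{t-1-s}-\gamma_{t-s})|a'_s-a_s|=D_t\big((a,b),(a',b)\big).
\]
So domination persists under any common continuation. In particular, every word of $\cS_t$ is a candidate. Domination is transitive by the triangle inequality. Hence every dominated candidate is dominated by a word of $\cS_t$, and is discarded. Finally, a word of length $n$ with a dominated prefix can be strictly improved by changing that prefix alone. The same holds for suffixes, and the remaining claims follow.
\end{proof}

\section{Key Observation and Main Results}

The first subsection gives a counting inequality. The second states the bounds on $N_t$ and their converse, and the third states the resulting complexity.

\subsection{Key observation}

In~\cite{LK}, the unknown symbols outside the window enter the analysis as a shift of the noise. The same view is useful here. A word $a$ survives exactly when it maximizes $M_t$ after each $Y_s$ is shifted by $\tau_{t-s}a_s$. (Such most favorable scenarios are standard in optimization with interval data~\cite{YKP}.) The regions in which the various words survive are therefore \emph{translates of disjoint sets}. We need the following more general form of this fact.

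\begin{pro}[Key Observation]\label{pro:key}
Let $\cP$ and $\Omega$ be finite sets, and let $x:\cP\to[-K,K]^\Omega$ be injective. For $z\in\mathbb R^\Omega$ put $M(a)=z^Tx(a)+m(a)$, where $m(a)$ does not depend on $z$. Given weights $w_j\ge0$, let $N(z)$ count the $a\in\cP$ that satisfy
\begin{equation}\label{eq:adm}
M(a')-M(a)\le\sum_{j\in\Omega}w_j\big(x_j(a')-x_j(a)\big)^2\quad\text{for all }a'\in\cP .
\end{equation}
Let $F,F'\ge0$ be measurable, with $F(z-v)\le F'(z)$ whenever $|v_j|\le2Kw_j$ for all $j$. Then $\int FN\,dz\le\int F'\,dz$.
\end{pro}
\begin{proof}
Let $V_a$ be the set of $z$ for which \eqref{eq:adm} holds, and let $v_a=2w\circ x(a)$. Suppose that $z\in V_a$, $z'\in V_{a'}$ and $z+v_a=z'+v_{a'}$, where $a\ne a'$. Put $\Delta=x(a')-x(a)\neq0$. Adding the inequality for $a$ at $z$ to the inequality for $a'$ at $z'$ gives $(z-z')^T\Delta\le2\sum_jw_j\Delta_j^2$. This is an equality, since $z-z'=2w\circ\Delta$. So both inequalities are tight, and $z$ lies on a hyperplane determined by $a$ and $a'$. The sets $V_a+v_a$ are thus disjoint up to measure zero, and
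\[
\int FN\,dz=\sum_a\int_{V_a+v_a}F(z-v_a)\,dz\le\int F'\,dz.\qedhere
\]
\end{proof}

Write $F^{[\alpha]}(z)$ for the supremum of $F(z-v)$ over all $v$ with $|v_j|\le\alpha_j$. If $F$ is a product of unimodal densities $f_j$, then
\begin{equation}\label{eq:unimodal}
\int F^{[\alpha]}\,dz\le\prod_j\big(1+2\alpha_j\sup f_j\big).
\end{equation}
Indeed, in each coordinate the two monotone parts of $f_j$ move apart by $2\alpha_j$. For summable shifts and uniformly bounded densities, the bound does not grow with the dimension.

\subsection{Bounds on the number of survivors: Main results}

\begin{thm}\label{thm:main}
Suppose that $T<\infty$, and let $q\ge1$ be an integer.
\begin{itemize}
\item[i)] If the inputs are independent and equiprobable, then $\E\{N_t^q\}\le C$ for all $1\le t\le n$ and \textbf{all} $\sigma>0$. The constant $C$ depends only on $g$, $\gamma$ and $q$.
\item[ii)] Let $\sigma_0>0$. For an arbitrary input distribution, $\E\{N_t^q\}\le C$ for all $1\le t\le n$ and $\sigma\ge\sigma_0$. The constant $C$ depends only on $g$, $\gamma$, $q$ and $\sigma_0$.
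\end{itemize}
\end{thm}

No assumption is made on the zeros of $S$. To state the converse, define an \emph{exact causal list} to be a subset of $\{-1,1\}^t$ that is a measurable function of $Y_1,\dots,Y_t$, and that almost surely contains the first $t$ symbols of the ML sequence. The set $\cS_t$ is one example.

\begin{thm}\label{thm:sharp}
Suppose that $g$ is summable and $\lambda=\min_\omega S(\omega)>0$. Fix $\sigma>0$, and let the input distribution be arbitrary.
\begin{itemize}
\item[i)] For all $1\le t\le n$,
\begin{equation}\label{eq:explicit}
\E\{N_t\}\le\prod_{k=0}^{t-1}\min\Big\{2,\ 1+\sqrt{\frac{2}{\pi\lambda}}\,\frac{\tau_k}{\sigma}\Big\}.
\end{equation}
\item[ii)] If $\sum_{k\ge1}k|g_k|=\infty$ and $n=2t$, then the smallest expected size of an exact causal list tends to infinity with $t$.
\end{itemize}
Hence such a channel has exact causal lists of bounded expected size if and only if \eqref{eq:cond} holds.
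\end{thm}

For a channel of memory $\ell$ and the default $\gamma$, we have $\tau_k=0$ for $k\ge\ell$. The product \eqref{eq:explicit} is then at most the number $2^\ell$ of trellis states.

\subsection{On the cost of exact decisions and reliabilities}

We count arithmetic operations and comparisons on real numbers. The values $Y_1,\dots,Y_n$, and $g_k,\tau_k$ for $k<n$, are given.

\begin{cor}\label{cor:time}
Under \eqref{eq:cond}, the ML sequence and all reliabilities $R_1,\dots,R_n$ can be computed exactly in $O(n\log^2n)$ expected operations. If $S$ is a rational function of $e^{\mathrm i\omega}$, then $O(n)$ expected operations suffice. The implied constant depends only on the channel for independent equiprobable inputs. For arbitrary inputs it also depends on a lower bound for $\sigma$.
\end{cor}

The implementation is given in the Appendix. Its output is always correct, and only its running time is random. In particular, the joint distribution of the untruncated reliabilities can be sampled without bias.

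\section{Proof of Theorem \ref{thm:main}}

When $S$ has zeros, the noise $\xi$ has no white component, so Proposition~\ref{pro:key} cannot be combined with \eqref{eq:unimodal} for $x(a)=a$. We use $x(a)=Ga$ instead. The difficulty is that two words can differ on a long stretch while their images under $G$ nearly agree there. We first show that the \emph{end} of such a stretch is always visible. We then bound $N_t$ under the hypothesis that all survivors agree on many blocks. The last two subsections produce these blocks, from the noise at low SNR and from the input at high SNR.

Constants in this section depend only on $g$, $\gamma$ and $q$, unless stated otherwise.

\subsection{Two facts about error sequences}

\begin{lem}\label{lem:end}
There exist an integer $L\ge1$ and $\delta>0$ with the following property. Let $e$ be an integer sequence bounded by $4$ in absolute value, with $e_s\ne0$ and $e_{s+1}=\dots=e_{s+L}=0$. Then
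\[
\sum_{|j-s|\le L}(Ge)_j^2\ge\delta .
\]
\end{lem}
\begin{proof}
Take $s=0$, and suppose that the claim fails for every $L$ with $\delta=1/L$. A pointwise limit of counterexamples is a bounded sequence $e$ with $e_0\ne0$ and $e_j=0$ for $j>0$. Since $g$ is summable, it satisfies $g*e=0$.

Choose a short closed arc $|\omega-\omega_0|\le2\epsilon$ on which $S>0$. Let $S_1\ge0$ be a smooth periodic function that vanishes exactly on this arc. Wiener's theorem~\cite{Katz} states that the reciprocal of a nowhere vanishing, absolutely convergent Fourier series is again absolutely convergent. It applies to $S+S_1$.

Let $\chi$ be the even summable sequence whose transform is a triangle supported on $[-\epsilon,\epsilon]$, so that $\chi_0>0$. For $|\omega-\omega_0|\le\epsilon$, the transform of $\psi_j=\chi_je^{\mathrm ij\omega}$ is supported on the arc. Dividing it by $S+S_1$ gives a summable $\phi$ with $\psi=\phi*g$. Therefore
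\[
0=(\psi*e)_0=\sum_{k\ge0}\chi_ke_{-k}\,e^{\mathrm ik\omega}\qquad\text{for }|\omega-\omega_0|\le\epsilon .
\]
The function $\sum_{k\ge0}\chi_ke_{-k}z^k$ is analytic in the unit disc, continuous on its closure, and zero on a boundary arc. It is thus identically zero. This contradicts $\chi_0e_0\ne0$.
\end{proof}

\begin{lem}\label{lem:count}
Let $I$ be a finite interval. Every nonzero $e\in\{0,\pm2\}^I$ has $Q(e)\ge\delta/\Gamma$. For each $E_0$ there is an integer $d$, independent of $I$, such that at most $(1+3|I|)^d$ sequences $e\in\{0,\pm2\}^I$ have $Q(e)\le E_0$.
\end{lem}
\begin{proof}
Since $S^2\le\Gamma S$, we have $\sum_j(Ge)_j^2\le\Gamma Q(e)$. Lemma~\ref{lem:end}, applied at the last nonzero position, gives the first claim.

Call $s\in I$ \emph{marked} for $e$ if $\sum_{|j-s|\le L}(Ge)_j^2\ge\delta/4$. If $Q(e)\le E_0$, at most $d=\lceil4(2L+1)\Gamma E_0/\delta\rceil$ positions are marked. Let $e\ne e'$, and let $s$ be the last position where they differ. By Lemma~\ref{lem:end} for $e-e'$ and the triangle inequality, $s$ is marked for at least one of them. So $e$ is determined by its marked positions and its values there, and the count follows.
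\end{proof}

\subsection{Counting survivors between blocks of agreement}

Because $S-S^2/\Gamma\ge0$, we may write
\[
\xi=\Gamma^{-1/2}GW+\xi' ,
\]
where $W$ is a standard white Gaussian sequence, $\xi'$ is Gaussian, and $A,W,\xi'$ are independent. Let $\cC$ be the $\sigma$-field generated by $A$, $\xi'$ and the integer parts $\lfloor W_j\rfloor$. The \emph{coarse noise} $\bar\xi=\Gamma^{-1/2}G\lfloor W\rfloor+\xi'$ is $\cC$-measurable, and
\begin{equation}\label{eq:coarse}
|\xi_s-\bar\xi_s|\le\sqrt\Gamma\quad\text{for all }s .
\end{equation}
Given $\cC$, the $W_j$ are independent. Each has a monotone density on a unit interval, bounded by $\zeta_j=\exp(|\lfloor W_j\rfloor|+1)$.

Fix $t$, and call $t-s$ the \emph{depth} of position $s$. For an integer $B\ge2L$, \emph{block} $i\ge0$ consists of the positions with depth in $[Bi,B(i+1))$. Put
\[
\beta=\frac1{4q+2},\qquad\Lambda=\frac{B^{2q+1}}{\sigma^2}.
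\]

\begin{pro}\label{pro:deep}
Let $0<\theta<1$, and let $i_0\ge\Lambda^2$ be a positive integer. Suppose that the following are $\cC$-measurable: a labeling of the blocks $i\ge i_0$ as \emph{open} or \emph{closed}, a word $a^*$, and a list $\cL$ of patterns on the blocks $i<i_0$. Assume that
\begin{itemize}
\item[a)] every survivor agrees with $a^*$ on the closed blocks, and its restriction to the blocks $i<i_0$ lies in $\cL$;
\item[b)] any finite set $J$ of labeled blocks is entirely open with probability at most $\theta^{|J|}$.
\end{itemize}
Then
\begin{equation}\label{eq:deep}
\E\{N_t^q\}\le C\,\big(\E\{|\cL|^{4q}\}\big)^{1/4}\exp\Big(2^{4qB}\sum_{i\ge i_0}\theta^{\,i^\beta}+C\Lambda\sum_{m\ge1}m^{2q+1}\theta^m\Big).
\end{equation}
\end{pro}

\begin{proof}
\emph{Step 1: A regular majorant of $\tau$.} For real $x\ge0$, let
\[
\mu(x)=(1+x)^{-2}+4\sum_{k\ge1}\gamma_k(1+x/k)^{-2}.
\]
This function is positive and decreasing. It satisfies $\mu(x)\ge\sum_{k>x}\gamma_k$, and $\mu(\kappa x)\ge\mu(x)/\kappa^2$ for $\kappa\ge1$. Also $\sum_{k\ge0}\mu(k)\le2+8T$, so $\mu(k)\le C/k$. Splitting the following sum at $i=k/2$ gives
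\begin{equation}\label{eq:conv}
\sum_{i\ge0}|g_{k-i}|\,\mu(i)\le(\Gamma+\mu(0))\,\mu(k/2)\le C\mu(k).
\end{equation}
For a position $j\le t$ we abbreviate $\mu_j=\mu(t-j)$.

\emph{Step 2: Cutting long open stretches.} Define $i_{l+1}=i_l+\lceil i_l^\beta\rceil$ for $l\geq 0$. If all blocks of the segment $[i_l,i_{l+1})$ are open, call block $i_l$ \emph{frozen}. By b), the number $\nu$ of frozen blocks satisfies
\begin{equation}\label{eq:frozen}
\E\{2^{4qB\nu}\}\le\prod_l\big(1+2^{4qB}\theta^{\,i_l^\beta}\big)\le\exp\Big(2^{4qB}\sum_{i\ge i_0}\theta^{\,i^\beta}\Big).
\end{equation}
Here we wrote $2^{4qB\nu}$ as a product over segments and expanded it.

A \emph{run} is a maximal set of consecutive open, unfrozen blocks that meet $[1,t]$. A run contains no whole segment. So a run whose smallest block index is $i$ has $m\le 2i^\beta+2(2i)^\beta\le6i^\beta$ blocks.

Enlarge each run by $L$ positions on both sides. The resulting intervals $I$ are disjoint, because $B\ge2L$. Each has $|I|\le2Bm$, and its depths lie in $[Bi/2,8Bi]$. Hence $\mu_j$ varies by a factor of at most $256$ on $I$. Let $\Omega$ be the union of these intervals, set $r_j=|I|$ for $j\in I$, and define
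\[
X=\sum_{j\in\Omega}\mu_jr_j^{2q}.
\]

Partition the words that satisfy the constraints in a) according to their symbols outside the runs. This gives at most $|\cL|2^{B\nu}$ classes. The classes, $\Omega$ and $X$ are all $\cC$-measurable.

\emph{Step 3: Applying the key observation $q$ times.} Condition on $\cC$ and on the $W_j$ with $j\notin\Omega$, and fix a class $\cP$. Then
\[
M_t(a)=\sum_{j\in\Omega}z_j(Ga)_j+m(a),\qquad z_j=\sigma W_j/\sqrt\Gamma ,
\]
where $m(a)$ does not depend on $z$, and $|(Ga)_j|\le\Gamma$. For $u\in[0,\infty)^\Omega$, let $N_u(z)$ count the $a\in\cP$ with
\[
M_t(a')-M_t(a)\le\sum_{s\in\Omega}u_s|a'_s-a_s|\quad\text{for all }a'\in\cP .
\]
Define $w$ and $u'$ on $\Omega$ by
\begin{equation}\label{eq:iter}
w_j=\frac2\delta\sum_{s\in I}u_s\quad(j\in I),\qquad u'_s=u_s+2\Gamma\sum_{j\in\Omega}|g_{s-j}|\,w_j .
\end{equation}

The difference $e$ of two words of $\cP$ is supported on the runs. If $e_I\ne0$, then Lemma~\ref{lem:end} applies to $e$ at its last nonzero position in $I$, and gives $\sum_{j\in I}(Ge)_j^2\ge\delta$. So $a\mapsto((Ga)_j)_{j\in\Omega}$ is injective on $\cP$, and
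\[
\sum_su_s|e_s|\le\sum_jw_j(Ge)_j^2 .
\]
Thus $N_u$ is at most the count in Proposition~\ref{pro:key}, with $K=\Gamma$.

A shift of $z$ by $v$, with $|v_j|\le2\Gamma w_j$, changes a metric difference by at most $\sum_s(u'_s-u_s)|e_s|$. Hence $N_u(z-v)\le N_{u'}(z)$. For $k\ge1$, Proposition~\ref{pro:key} now gives
\[
\int FN_u^k\,dz\le\int F^{[2\Gamma w]}N_{u'}^{k-1}\,dz .
\]

Start with $F$ equal to the conditional density of $z$, and with $u^{(1)}_s=\mu_s\ge\tau_{t-s}$. Let \eqref{eq:iter} map $u^{(k)}$ to $w^{(k)}$ and $u^{(k+1)}$. Apply the last inequality $q$ times, and then use \eqref{eq:unimodal}. This yields
\begin{equation}\label{eq:class}
\E\{|\cS_t\cap\cP|^q\mid\cC\}\le\prod_{j\in\Omega}\Big(1+\frac{C\alpha_j\zeta_j}{\sigma}\Big),\qquad\alpha=w^{(1)}+\dots+w^{(q)} .
\end{equation}

\emph{Step 4: The size of the total shift.} For $u\ge0$ let
\[
\|u\|_{(p)}=\Big(\sum_{j\in\Omega}\mu_j(u_j/\mu_j)^p\Big)^{1/p},\qquad\|u\|_{(\infty)}=\max_{j\in\Omega} u_j/\mu_j .
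\]
Let $P$ be a nonnegative matrix with column sums at most $C$ and with $\sum_sP_{js}\mu_s\le C\mu_j$. Then $\|Pu\|_{(p)}\le C\|u\|_{(p)}$ for $1\le p\le\infty$, by Jensen's inequality. This applies to $[|g_{j-s}|]$ by \eqref{eq:conv}. By Step 2, it also applies to the matrix that averages over each interval $I$.

If $1/p'=1/p+1/(2q)$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|u\|_{(p')}\le\|r\circ u\|_{(p')}\le X^{1/(2q)}\|u\|_{(p)} .
\end{equation}
In \eqref{eq:iter}, $w$ is obtained by averaging $u$ and multiplying by $2r/\delta$. Since $\|u^{(1)}\|_{(\infty)}=1$, induction gives
\[
\|w^{(k)}\|_{(2q/k)}+\|u^{(k+1)}\|_{(2q/k)}\le CX^{k/(2q)},\qquad1\le k\le q .
\]
A further $q-k$ applications of \eqref{eq:holder} give $\|w^{(k)}\|_{(2)}\le C\sqrt X$. Therefore $\sum_j\alpha_j^2/\mu_j\le CX$.

Now apply $1+xy\le(1+x^2)(1+y^2)$ to each factor of \eqref{eq:class}, with $y=\sqrt{\mu_j}\,\zeta_j$. Summing over the classes by Minkowski's inequality, we get
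\begin{equation}\label{eq:four}
\E\{N_t^q\mid\cC\}\le|\cL|^q\cdot2^{qB\nu}\cdot e^{C_1X/\sigma^2}\cdot\prod_{j\le t}(1+\mu_j\zeta_j^2),
\end{equation}
for a constant $C_1$. This also holds if $\Omega$ is empty, when each class is a single word. The $\zeta_j$ are independent and identically distributed with finite moments, and $\mu$ is summable. So the last factor has a bounded fourth moment.

\emph{Step 5: The exponential moment of $X$.} A run of $m$ blocks with smallest index $i$ contributes at most $C\Lambda\mu(i)m^{2q+1}$ to $4C_1X/\sigma^2$. Since $m\le6i^\beta$ and $i\ge\Lambda^2$, this is at most $C\Lambda i^{-1/2}\le C$. Using $e^x\le1+Cx$ for bounded $x\geq 0$,
\[
e^{4C_1X/\sigma^2}\le\prod_{\text{runs}}\big(1+C\Lambda\mu(i)m^{2q+1}\big).
\]
Expand the product. A family of disjoint intervals of blocks can appear in the expansion only if all its blocks are open. By b),
\begin{equation}\label{eq:poly}
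\E\{e^{4C_1X/\sigma^2}\}\le\prod_{i\ge i_0}\prod_{m\ge1}\big(1+C\Lambda\mu(i)m^{2q+1}\theta^m\big)\le\exp\Big(C\Lambda\sum_{m\ge1}m^{2q+1}\theta^m\Big).
\end{equation}
H\"older's inequality for the four factors in \eqref{eq:four}, with \eqref{eq:frozen} and \eqref{eq:poly}, gives \eqref{eq:deep}.
\end{proof}

\subsection{Noise bounded away from zero}

A large matched filter output fixes a symbol, as in the threshold tests of~\cite{Odling}.

\begin{proof}[Proof of Theorem \ref{thm:main}, part ii)]
Suppose that $Y_s>3\tau_0$. Changing $a_s$ from $-1$ to $1$ then raises $M_t$ by at least $2Y_s-4\tau_0>2\tau_{t-s}$. So every survivor has $a_s=1$.

Take $B=2L$ and $i_0=\lceil B^{4q+2}/\sigma_0^4\rceil$. Let $a^*$ be the all-ones word, and let $\cL$ contain all patterns. Call a block closed if
\[
(GA)_s+\sigma\bar\xi_s>3\tau_0+\sigma\sqrt\Gamma
\]
at each of its positions. Condition a) holds by \eqref{eq:coarse}.

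Whatever the input, a block is closed if $\xi_s>c_0=(\Gamma+3\tau_0)/\sigma_0+2\sqrt\Gamma$ throughout it. Let $\psi_i$ be the positive part of $\min_s\xi_s-c_0$, where $s$ ranges over block $i$. Its mean $\bar\psi$ is positive and does not depend on $i$.

The sum $\sum_{i\in J}\psi_i$ vanishes if all blocks of $J$ are open. It is a $\sqrt{|J|}$-Lipschitz function of a Gaussian vector whose covariance has norm at most $\Gamma$. Gaussian concentration~\cite{BLM} states that a $\kappa$-Lipschitz function of a standard Gaussian vector falls $x$ below its mean with probability at most $e^{-x^2/(2\kappa^2)}$. So b) holds with $\theta=e^{-\bar\psi^2/(2\Gamma)}$. The right side of \eqref{eq:deep} is now bounded uniformly over $\sigma\ge\sigma_0$.
\end{proof}

\subsection{Weak noise}

At high SNR, we compare each survivor locally with the transmitted word, in the spirit of~\cite{Luo}. Put $E_0=4+20T$ and $\eta=\min\{1,\delta/(8\Gamma)\}$. Take $d$ from Lemma~\ref{lem:count}, and choose $L'\geq1$ with $20\sum_{k\ge L'}\tau_k<\delta/(2\Gamma)$. A \emph{gap} of a sequence is a set of $L'$ consecutive positions, all at most $t$, on which it vanishes.

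\begin{lem}\label{lem:local}
Let $a\in\cS_t$ and $e=a-A$. Let $I\subset(-\infty,t]$ be a finite interval with $\sigma\sum_{s\in I}|\xi_s|\le\eta$. Then $Q(e_I)\le E_0$. If $e$ also has gaps immediately before and after $I$, then $e_I=0$.
\end{lem}
\begin{proof}
By \eqref{eq:chan}, $M_t(a)$ equals $\sigma e^T\xi-Q(e)/2$ plus a term independent of $a$. The word $a-e_I$ lies in $\{-1,1\}^t$ and does not dominate $a$. Therefore
\[
\tfrac12Q(e_I)\le\sigma e_I^T\xi-e_I^TG(e-e_I)+\sum_{s\in I}\tau_{t-s}|e_s| .
\]
As $|e_s|\le2$, the three terms are at most $2\eta$, $8T$ and $2T$. This gives the first claim. With the two gaps, $T$ can be replaced by $\sum_{k\ge L'}\tau_k$ in both places. Then $Q(e_I)<\delta/\Gamma$, and Lemma~\ref{lem:count} gives $e_I=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part i)]
By part ii), we may assume that $\sigma$ is below a small constant of our choice. Take
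\[
B=\lceil\sigma^{-1/2}\rceil,\qquad i_0=B^{8q+10},\qquad a^*=(A_1,\dots,A_t).
\]
Then $\Lambda\le B^{2q+5}$, $i_0\ge\Lambda^2$ and $i_0^\beta\ge B^2$.

Call an interval $I\subset(-\infty,t]$ \emph{rich} if every sequence $e$ on $I$ with $e_s\in\{0,-2A_s\}$ and $Q(e)\le E_0$ has a gap inside $I$. This event depends only on $A_I$. A fixed $e$ without such a gap has at least $\lfloor|I|/L'\rfloor$ nonzero entries, and each of them prescribes an input symbol. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:rich}
\Pr\{I\text{ is not rich}\}\le(1+3|I|)^d\,2^{-\lfloor|I|/L'\rfloor}\le Ce^{-c|I|}.
\end{equation}

Call a block \emph{quiet} if $\sigma|\bar\xi_s|\le\eta/(6B)$ throughout it, and \emph{noisy} otherwise. For small $\sigma$ we have $\sigma\sqrt\Gamma\le\eta/(12B)$. By \eqref{eq:coarse}, Lemma~\ref{lem:local} then applies to any interval covered by at most three quiet blocks.

A noisy block contains a position with $\sigma|\xi_s|>\eta/(12B)$. Choose one position and one sign in each block of a set $J$. The corresponding signed sum of the $\xi_s$ has variance at most $\Gamma|J|$. A union bound and the Gaussian tail bound give
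\begin{equation}\label{eq:noisy}
\Pr\{\text{all blocks of }J\text{ are noisy}\}\le\Big(2B\,e^{-\eta^2/(288\Gamma B^2\sigma^2)}\Big)^{|J|}\le e^{-cB^2|J|}.
\end{equation}

Call block $i\ge1$ closed if blocks $i-1,i,i+1$ are quiet and blocks $i-1,i+1$ are rich. For a survivor $a$, the first claim of Lemma~\ref{lem:local} then shows that $a-A$ has a gap in each of the two neighboring blocks. The second claim, applied between these gaps, shows that $a=A$ on block $i$.

Call block $0$ closed if blocks $0,1$ are quiet and block $1$ is rich. Let $r_*$ be the least $r\le B$ such that $[t-r+1,t]$ is rich, and put $r_*=B$ if there is none. If block $0$ is closed, the same argument shows that $a=A$ on block $0$, except possibly at its last $r_*$ positions. By \eqref{eq:rich}, $\Pr\{r_*>r\}\le Ce^{-cr}$.

Any finite set $J$ of blocks has a subset of size at least $|J|/3$ whose indices are at least $3$ apart. Each block of this subset can be open for at most five reasons, and different blocks involve disjoint neighborhoods. Richness of different blocks is independent, and is independent of the noise. So \eqref{eq:rich} and \eqref{eq:noisy} give b), for all blocks $i\geq0$, with $\theta=e^{-cB}$. Both terms in the exponent of \eqref{eq:deep} then tend to zero as $B\to\infty$. For the first term, use $\theta^{\,i^\beta}\le\theta^{B^2/2}\theta^{\,i^\beta/2}$ for $i\ge i_0$.

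It remains to choose $\cL$. Let it consist of the patterns that obey the following constraints:
\begin{itemize}
\item they agree with $A$ on closed blocks, apart from the last $r_*$ positions of block $0$;
\item they satisfy $Q((a-A)_I)\le E_0$ when $I$ is a quiet block, and also when $I=[t-r_*+1,t]$ and block $0$ is closed.
\end{itemize}
This list is $\cC$-measurable, and a) holds. Let $\nu_1$ and $\nu_2$ count the open and the noisy blocks among $i<i_0$. By Lemma~\ref{lem:count},
\[
|\cL|\le(1+3r_*)^d\cdot(1+3B)^{d\nu_1}\cdot2^{B\nu_2}.
\]
The first factor has bounded moments. Expanding as in \eqref{eq:frozen}, the moments of order $12q$ of the other two factors are at most
\[
\big(1+(1+3B)^{12qd}e^{-cB}\big)^{i_0}\qquad\text{and}\qquad\big(1+2^{12qB}e^{-cB^2}\big)^{i_0}.
\]
Both are bounded in $B$, because $i_0$ is a power of $B$. Hence $\E\{|\cL|^{4q}\}\le C$ by H\"older's inequality, and \eqref{eq:deep} completes the proof.
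\end{proof}

\section{Proof of Theorem \ref{thm:sharp} and Some Comments}

\subsection{The explicit bound}

\begin{proof}[Proof of Theorem \ref{thm:sharp}, part i)]
Write $\xi=\sqrt\lambda\,W+\xi'$, with $W$ white and independent of $\xi'$. Condition on $A$ and $\xi'$. Apply Proposition~\ref{pro:key} with $x(a)=a$, $K=1$, $z_s=\sigma\sqrt\lambda\,W_s$ and $w_s=\tau_{t-s}/2$. The right side of \eqref{eq:adm} is then $D_t(a,a')$. By \eqref{eq:unimodal}, position $s$ contributes the factor $1+2\tau_{t-s}/(\sigma\sqrt{2\pi\lambda})$.

At the positions where this factor exceeds $2$, first partition the words according to their symbols. Within each class we may take $w_s=0$ at these positions. Summing over the classes gives \eqref{eq:explicit}.
\end{proof}

\subsection{The converse}

Let $n=2t$, and condition on the input. Constants may now depend on $\sigma$, but not on the input. For a \emph{continuation} $b=(b_{t+1},\dots,b_{2t})\in\{-1,1\}^t$, put $v_s(b)=(Gb)_s$ for $1\le s\le t$. Let $p(b)$ be the almost surely unique maximizer of $M_t(a)-a^Tv(b)$.

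If $b_uY_u>\Gamma$ for all $t<u\le2t$, then the ML sequence is $(p(b),b)$. This event has positive conditional probability given $Y_1,\dots,Y_t$. So every exact causal list almost surely contains the set
\[
\cU=\{p(b):b\text{ a continuation}\}.
\]

\begin{lem}\label{lem:split}
For each $\epsilon>0$ there is $c(\epsilon)>0$ with the following property. If $\Pr\{p(b)=p(b')\}\ge\epsilon$, then for every $1\le s\le t$,
\[
\Pr\{p(b)\text{ and }p(b')\text{ differ exactly at position }s\}\ge c(\epsilon)\,|v_s(b)-v_s(b')| .
\]
\end{lem}
\begin{proof}
Let $y$ be a value of $(Y_1,\dots,Y_t)$ at which a word $a$ is the unique maximizer for both $b$ and $b'$. Let $J_a$ be the open interval with endpoints
\[
\sum_{u\ne s}g_{s-u}a_u+v_s(b)\qquad\text{and}\qquad\sum_{u\ne s}g_{s-u}a_u+v_s(b').
\]
It lies in $[-\Gamma,\Gamma]$. For $x\in J_a$, define $y'$ by
\[
y'_s=x,\qquad y'_u=y_u+2|g_{u-s}|a_u\quad(u\ne s).
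\]
Reversing symbol $s$ changes the linear coefficient of symbol $u$ by $\pm2g_{u-s}$. The shift of $y_u$ compensates for this, so the net change is zero or favors $a_u$. Hence, at $y'$, the optimal symbols off $s$ are those of $a$, for either value of symbol $s$ and either continuation. Since $x\in J_a$, the two continuations choose opposite symbols at $s$. So $p(b)$ and $p(b')$ differ exactly at $s$.

We now compare probabilities. Let $f$, $\bar y$ and $\Sigma$ be the density, mean and covariance of $(Y_1,\dots,Y_t)$. The eigenvalues of $\Sigma$ lie in $[\sigma^2\lambda,\sigma^2\Gamma]$. With $\phi=\Sigma^{-1}(y-\bar y)$, the quantity
\[
H(y)=|y_s|+|\phi_s|+\sum_u|g_{u-s}||\phi_u|
\]
has bounded expectation. Choose $R=R(\epsilon)$ with $\Pr\{H>R\}\le\epsilon/2$. When $H(y)\le R$, both $\phi^T(y'-y)$ and $(y'-y)^T\Sigma^{-1}(y'-y)$ are bounded in terms of $R$. Thus $f(y')\ge c_Rf(y)$ for some $c_R>0$.

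Let $V_a$ be the set of $y$ with $H(y)\le R$ at which $a$ is the unique maximizer for both continuations. Then $\sum_a\Pr\{V_a\}\ge\epsilon/2$. On $V_a$, the map $y\mapsto y'$ translates the coordinates other than $s$ by a fixed vector, and $y_s\in[-R,R]$. So the set of all points $y'$ obtained from $V_a$ has probability at least
\[
\frac1{2R}\int_{J_a}\int_{V_a}f(y')\,dy\,dx\ge\frac{c_R}{2R}\,|v_s(b)-v_s(b')|\,\Pr\{V_a\}.
\]
A point $y'$ determines $a$ off position $s$, so it arises from at most two words $a$. Summing over $a$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}, part ii)]
Suppose that there is an integer $m_0$ such that, for arbitrarily large $t$, some input gives $\E\{|\cU|\}\le m_0$. Put $m=2m_0+1$ and $c=c(1/m^2)$. By Markov's inequality, $|\cU|<m$ with probability at least $1/2$. Therefore:
\begin{equation}\label{eq:pair}
\text{among any $m$ continuations, some two satisfy }\Pr\{p(b)=p(b')\}\ge1/m^2 .
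\end{equation}

The events in Lemma~\ref{lem:split} are disjoint for different $s$. So a pair as in \eqref{eq:pair} has $\|v(b)-v(b')\|_1\le1/c$. We deduce that every continuation satisfies
\[
\|v(b)\|_1\le C_2=m(1/c+2\Gamma).
\]
Otherwise, pass from $-b$ to $b$ by reversing one symbol at a time. The $\ell_1$ distance from $v(-b)$ moves from $0$ to $2\|v(b)\|_1$ in steps of at most $2\Gamma$. We could then select $m$ continuations whose distances differ pairwise by more than $1/c$, which contradicts \eqref{eq:pair}.

Let $\rho_s$ and $\kappa_s$ be the sum and the maximum of $|g_{u-s}|$ over $t<u\le2t$. The average of $|v_s(b)|$ over all $b$ is at least $\kappa_s$. Hence $\sum_s\kappa_s\le C_2$.

Now fix $s$. Single reversals move $v_s(b)$ from $-\rho_s$ to $\rho_s$ in steps of at most $2\kappa_s$. So we can choose $m$ continuations whose values $v_s$ are within $\kappa_s$ of $m$ equally spaced points of $[-\rho_s,\rho_s]$. By \eqref{eq:pair} and Lemma~\ref{lem:split},
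\[
\Pr\{\text{two words of }\cU\text{ differ exactly at }s\}\ge c\,(2\rho_s/m-2\kappa_s).
\]
For each $s$ at which this event occurs, join one such pair of words by an edge. The edges reverse distinct coordinates, so they form no cycle. There are thus fewer than $|\cU|$ of them. Taking expectations,
\[
m_0\ge c\sum_s\Big(\frac{2\rho_s}m-2\kappa_s\Big)\ge\frac{2c}m\sum_{k=1}^tk|g_k|-2cC_2 .
\]
This fails for large $t$. Hence $\E\{|\cU|\}\to\infty$, uniformly over the input.
\end{proof}

\subsection{Comments}

\begin{rem}
The constant in Theorem~\ref{thm:main} is not explicit, because Lemma~\ref{lem:end} is proved by compactness. It may be large. The detector itself uses none of the quantities in that proof, and Procedure 1 does not need to know $\sigma$.
\end{rem}

\begin{rem}
The converse concerns lists formed from $Y_1,\dots,Y_t$, as in the Viterbi algorithm. It is not a lower bound on the running time of algorithms that examine the whole frame first.
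\end{rem}

\section{Examples}

\subsection{Channels without spectral nulls}

A one-pole filter with pole $1/2$ and unit energy has $g_k=2^{-|k|}$, $\lambda=1/3$ and $\tau_k=2^{-k}$. At $\sigma=1$, an SNR of $0$ dB, the product \eqref{eq:explicit} is below $6.4$. So exact detection keeps fewer than seven survivors on average, for any frame length and input.

Next let $g_k=(1+|k|)^{-p}$ with $p>1$. This sequence is strictly convex on $k\geq0$, so $S$ is a positive combination of Fej\'er kernels, and $S\ge g_0-2g_1+g_2>0$. By Theorem~\ref{thm:sharp}, exact causal lists of bounded expected size exist precisely when $p>2$.

\subsection{Recording channels}

For the Lorentzian channel, $g_k$ is a second difference of samples of a Lorentzian function. Hence $g_k=O(k^{-4})$ and $S(0)=0$. Theorem~\ref{thm:main} and Corollary~\ref{cor:time} apply at every fixed recording density, without equalization to a partial response target.

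Consider also a finite response $h$ in stationary Gaussian noise with single-lag correlation $r$, where $|r|<1/2$. Whitening gives
\[
S(\omega)=\frac{|\sum_kh_ke^{\mathrm ik\omega}|^2}{1+2r\cos\omega}.
\]
The ML metric in general has infinite memory. Since $S$ is rational, exact detection takes $O(n)$ expected operations.

\subsection{Faster-than-Nyquist signaling}

Root-raised-cosine pulses with positive roll-off have $g_k=O(k^{-3})$ at any symbol spacing. When the spacing is small enough, $S$ vanishes on an interval. Theorem~\ref{thm:main} and Corollary~\ref{cor:time} apply at every fixed spacing. Sinc pulses sent faster than the Nyquist rate are not covered, since their autocorrelation is not summable.

\section{Conclusion}

For binary Gaussian ISI channels with $\sum k|g_k|<\infty$, exact ML decisions and untruncated MLM reliabilities require only a bounded expected number of survivors. For independent equiprobable inputs, one bound holds at all SNRs. For channels with summable autocorrelation and no spectral null, this condition is also necessary for exact causal lists of bounded expected size.

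We have not determined whether the converse extends to channels with spectral nulls, nor how the best constant grows as a stopband widens.

\appendix[Proof of Corollary \ref{cor:time}]

By time reversal, Theorem~\ref{thm:main} also bounds the sizes of the backward lists. By the Cauchy--Schwarz inequality, any product of two list sizes has bounded expectation. It therefore suffices to count operations per pair of survivors. Words are stored by pointers to their parents, and the ML sequence is found by tracing back from the best word of $\cS_n$.

Let $a\in\cS_{t-1}$ and $a'\in\cS'_{t+1}$, and let $M'_{t+1}$ denote the backward metric. Then
\begin{equation}\label{eq:join}
M_n(a,b,a')=M_{t-1}(a)+M'_{t+1}(a')+b\big(Y_t-(Ga)_t-(Ga')_t\big)-g_0/2-a^TGa' .
\end{equation}
By Proposition~\ref{pro:exact}, we need the values $(Ga)_t$, the distances $D_t$, their backward counterparts, and the cross terms $a^TGa'$.

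\emph{General channels.} Take $\gamma_k=|g_k|$. We use the dyadic scheme of online convolution~\cite{vdH}. Arrange the positions as the leaves of a dyadic tree. The siblings of the dyadic intervals containing $t$ are called the \emph{pieces} of $t$. There is at most one on each level, and together they partition the positions other than $t$. On a piece $J$ to the left of $t$, a survivor is determined by its ancestor at the right end of $J$. Each survivor keeps pointers to these $O(\log n)$ ancestors.

When the recursion reaches the end of a left sibling $J$, trace back through $J$. Then compute two tables on the sibling of $J$, using the fast Fourier transform. The first holds $Ga_J$ for each survivor $a$. The second holds the convolution of $\tau$ with $|a_J-\tilde a_J|$ for each pair of survivors $a,\tilde a$. This takes $O(|J|\log n)$ operations per pair. The dyadic intervals have total length $O(n\log n)$, so the expected cost is $O(n\log^2n)$. Each $(Ga)_t$, and each $D_t$ apart from its term $s=t$, is now a sum of $O(\log n)$ table entries. The backward pass is symmetric.

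The cross term is the sum of $a_J^TGa'_{J'}$ over the left pieces $J$ and right pieces $J'$ of $t$. Of two pieces, the one on the lower level lies inside the sibling of the other, where the first table is available. So $a_J^TGa'_{J'}$ is an inner product over the lower piece. Compute it once for each pair $(J,J')$ and each pair of ancestors. A dyadic interval is the lower piece in $O(\log n)$ pairs, so the expected cost is again $O(n\log^2n)$. Each evaluation of \eqref{eq:join} then takes $O(\log^2n)$ lookups.

\emph{Rational spectra.} Here $g_k=f^TP^{k-1}f'$ for $k\ge1$, with fixed vectors $f,f'$ and a fixed matrix $P$ of spectral radius below $1$. Take $\gamma_k=C\rho^k\ge|g_k|$ with $0<\rho<1$. Then
\[
D_t\big((a,b),(\tilde a,\tilde b)\big)=\rho D_{t-1}(a,\tilde a)+\tau_0|b-\tilde b| .
\]
Store $\sum_{s<t}a_sP^{t-1-s}f'$ with each $a\in\cS_{t-1}$, and store $\sum_{u>t}a'_uf^TP^{u-t-1}$ with each $a'\in\cS'_{t+1}$. These vectors are updated in $O(1)$ operations, and they give $(Ga)_t$, $(Ga')_t$ and $a^TGa'$ in $O(1)$ operations. The expected total is $O(n)$. \hfill$\square$

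\begin{thebibliography}{99}
\bibitem{Forney} G. D. Forney, Jr., ``Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.
\bibitem{Ung} G. Ungerboeck, ``Adaptive maximum-likelihood receiver for carrier-modulated data-transmission systems,'' \emph{IEEE Trans. Commun.}, vol. 22, 1974.
\bibitem{Equiv} M. P. C. Fossorier, F. Burkert, S. Lin, and J. Hagenauer, ``On the equivalence between SOVA and max-log-MAP decodings,'' \emph{IEEE Commun. Lett.}, vol. 2, 1998.
\bibitem{LK} F. Lim and A. Kav\v{c}i\'c, ``Reliability distributions of truncated max-log-map (MLM) detectors applied to binary ISI channels,'' arXiv:1007.0379.
\bibitem{DH} A. Duel-Hallen and C. Heegard, ``Delayed decision-feedback sequence estimation,'' \emph{IEEE Trans. Commun.}, vol. 37, 1989.
\bibitem{EQ} M. V. Eyubo\u{g}lu and S. U. H. Qureshi, ``Reduced-state sequence estimation with set partitioning and decision feedback,'' \emph{IEEE Trans. Commun.}, vol. 36, 1988.
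\bibitem{FTN} Z. Zhang, M. Yuksel, S. Li, G. M. Guvensen, and H. Yanikomeroglu, ``Pushing the limits: Unlocking the potential of faster-than-Nyquist signaling,'' arXiv:2606.19226.
\bibitem{KM} A. Kav\v{c}i\'c and J. M. F. Moura, ``The Viterbi algorithm and Markov noise memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{JO} J. Jald\'en and B. Ottersten, ``On the complexity of sphere decoding in digital communications,'' \emph{IEEE Trans. Signal Process.}, vol. 53, 2005.
\bibitem{VHM} H. Vikalo, B. Hassibi, and U. Mitra, ``Sphere-constrained ML detection for frequency-selective channels,'' \emph{IEEE Trans. Commun.}, vol. 54, 2006.
\bibitem{Odling} P. \"Odling, H. B. Eriksson, and P. O. B\"orjesson, ``Making MLSD decisions by thresholding the matched filter output,'' \emph{IEEE Trans. Commun.}, vol. 48, 2000.
\bibitem{Luo} J. Luo, ``On low complexity maximum likelihood decoding of convolutional codes,'' arXiv:0711.3077.
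\bibitem{NU} G. L. Nemhauser and Z. Ullmann, ``Discrete dynamic programming and capital allocation,'' \emph{Management Sci.}, vol. 15, 1969.
\bibitem{DEE} J. Desmet, M. De Maeyer, B. Hazes, and I. Lasters, ``The dead-end elimination theorem and its use in protein side-chain positioning,'' \emph{Nature}, vol. 356, 1992.
\bibitem{BV} R. Beier and B. V\"ocking, ``Random knapsack in expected polynomial time,'' \emph{J. Comput. Syst. Sci.}, vol. 69, 2004.
\bibitem{BR} T. Brunsch and H. R\"oglin, ``Improved smoothed analysis of multiobjective optimization,'' arXiv:1111.1546.
\bibitem{Ruelle} D. Ruelle, ``Statistical mechanics of a one-dimensional lattice gas,'' \emph{Commun. Math. Phys.}, vol. 9, 1968.
\bibitem{YKP} H. Yaman, O. E. Kara\c{s}an, and M. \c{C}. P{\i}nar, ``The robust spanning tree problem with interval data,'' \emph{Oper. Res. Lett.}, vol. 29, 2001.
\bibitem{Katz} Y. Katznelson, \emph{An Introduction to Harmonic Analysis}, 3rd ed. Cambridge Univ. Press, 2004.
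\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{vdH} J. van der Hoeven, ``Relax, but don't be too lazy,'' \emph{J. Symbolic Comput.}, vol. 34, 2002.
\end{thebibliography}

\end{document}
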